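# An inertial parallel CQ subgradient extragradient method for common monotone variational inequalities with an ergodic O(1/n) rate in the number of synchronizations

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider finitely many variational inequalities in a Hilbert space that have a common solution and whose operators are monotone, continuous and bounded on bounded sets. We give an inertial parallel CQ subgradient extragradient method that converges strongly to the common solution nearest to the starting point, with no summability condition on the inertial terms. After $n$ synchronizations of the processors, a weighted average of the iterates lies, for each inequality, within $O(1/n)$ of a feasible point with gap $O(1/n)$. The constants do not depend on the number of inequalities. If the operators are Lipschitz continuous, with unknown constants, each processor makes $O(n^2)$ operator evaluations. Among linear span methods in unrestricted dimension, both counts have the optimal worst-case order. In particular, span methods with a bounded number of evaluations per synchronization, such as that of Kitisak, Cholamjiak and Yambangwai, need order $n^2$ synchronizations for the same accuracy.

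*Keywords:* CQ algorithm, subgradient extragradient method, parallel algorithm, common solution, communication complexity.

*MSC:* 65K15; 68W10; 47J20.

## 1. Introduction and Preliminaries

Throughout, $H$ is a real Hilbert space. We call a mapping $A:H\to H$

(i) *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y\in H$;

(ii) *$L$-Lipschitz* if $\|Ax-Ay\|\le L\|x-y\|$ for all $x,y\in H$, where $L>0$.

For a nonempty closed convex set $K\subset H$, we write $P_K$ for the metric projection and $VI(A,K)$ for the set of points $x^*\in K$ with
$$\langle Ax^*,v-x^*\rangle\ge0\qquad\forall v\in K.$$
If $A$ is monotone and continuous, Minty's lemma [13, Chapter III] states that
$$VI(A,K)=\{x\in K:\langle Av,x-v\rangle\le0\ \ \forall v\in K\}.\tag{1}$$
This set is therefore closed and convex. Korpelevich's extragradient method [15] uses two projections onto $K$ per step. The subgradient extragradient method of Censor, Gibali and Reich [4] replaces the second one by a projection onto a half-space.

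The common variational inequality problem asks for a point of
$$F=\bigcap_{i=1}^N VI(A_i,K_i).\tag{2}$$
Censor et al. [5] solved it by making one extragradient step for each $i$ in parallel and then a Haugazeau-type (CQ) projection [11] onto $N+1$ half-spaces. Subgradient extragradient and inertial versions followed in [12, 10]. For $K_i=K$, Kitisak, Cholamjiak and Yambangwai [14] proposed
$$\begin{cases}s_n=x_n+\theta_n(x_n-x_{n-1}),\\ y_n^i=P_K(s_n-\lambda_n^iA_is_n),\qquad z_n^i=P_{T_n^i}(s_n-\lambda_n^iA_iy_n^i),\\ x_{n+1}=P_{C_n\cap Q_n}x_1.\end{cases}\tag{3}$$
Here $\lambda_n^i$ is found by backtracking, $T_n^i$, $C_n$ and $Q_n$ are half-spaces, and $C_n$ is built from the point $z_n^i$ furthest from $s_n$. Their Theorem 2.5 asserts that $x_n$, $y_n^i$ and $z_n^i$ converge strongly to $P_Fx_1$ if the $A_i$ are monotone and Lipschitz, $F\ne\emptyset$, $0\le\theta_n\le\theta<1$ and $\sum\theta_n\|x_n-x_{n-1}\|<\infty$. It gives no rate.

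A parallel method has two costs: the evaluations of $A_i$ made by processor $i$, and the synchronizations, at which the processors exchange vectors. To measure accuracy, put $x^\dagger=P_Fx_1$, fix $D>0$ with $\|x_1-x^\dagger\|\le D$, and consider the restricted gap function [20]
$$G_i(y;\rho)=\sup\{\langle A_iv,y-v\rangle: v\in K_i,\ \|v-x_1\|\le\rho\},\qquad\rho\ge D.$$
We call $x$ a *$(\delta,\eta)$-solution* of (2) if for each $i$ there is $y^i\in K_i$ with
$$\|x-y^i\|\le\delta\quad\text{and}\quad G_i(y^i;2D)\le\eta .$$

Rates of order $1/n$ are known for several neighbouring problems. One is a single monotone Lipschitz inequality [18]. Another is convex feasibility, where all $A_i=0$ and Nesterov's minimax scheme [19, Section 2.3] applies to the squared distances; see [6, 22] for accelerated forms of Dykstra's algorithm. Sliding methods separate two kinds of cost for sums of convex functions [16] or of operators [17], and recent work treats finite-sum and federated inequalities [23, 9]. Results on a sum of operators do not settle (2). If $A_1=-A_2$ is the rotation of the plane by $\pi/2$, then every point is a zero of $A_1+A_2$, whereas $F=\{0\}$. To our knowledge, no published method for (2) with general monotone operators has error $O(1/n)$ after $n$ synchronizations.

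We modify (3) and obtain the following results, always assuming $F\neq\emptyset$.

* The strong convergence in [14, Theorem 2.5] holds for the new method without the summability condition on the inertial terms. The operators need only be monotone, continuous and bounded on bounded sets, and the sets $K_i$ may differ. Weighted averages of the iterates satisfy explicit bounds that do not depend on $N$ (Theorem 2.5).
* Let the operators be $L$-Lipschitz and let
$$0<\delta\le D/8,\qquad 0<\eta\le LD\delta/6.\tag{4}$$
Then a $(\delta,\eta)$-solution is found with at most $3D/\delta$ synchronizations and $O(LD^3/(\delta\eta))$ evaluations per processor (Corollary 2.6).
* For $N\ge2$, both orders are optimal among linear span methods in unrestricted dimension (Theorem 3.1). For $\eta=LD\delta/6$, method (3) needs order $D^2/\delta^2$ synchronizations in the worst case.

Several ingredients are borrowed. We add to the inertial term a correction of the kind used in Dykstra's algorithm [3]. The accumulated disagreement is controlled by forcing the next iterate into a half-space, in the spirit of Blackwell's approachability theorem [2]. The local loop on a proximal subproblem follows the sliding idea [16, 17], with averaging as in [18] and an additive line search tolerance as in [21]. Changing the relative weight of two operators over time is familiar from hierarchical inequalities [8].

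## 2. Main Result

In this section each $K_i\subset H$ is nonempty, closed and convex, each $A_i:H\to H$ is monotone, continuous and bounded on bounded sets, and $F\ne\emptyset$.

**Algorithm 2.1.**

**Initialization:** Choose $a>0$ and $\lambda>0$, and put $\lambda_n=\lambda n^a$ and $\theta_n=\lambda_n/\lambda_{n+1}$. Choose $\varepsilon_n>0$ with $\sum\varepsilon_n<\infty$. If all $A_i$ are Lipschitz, $\varepsilon_n=0$ is also allowed. Choose $x_1\in H$, put $s_1^i=x_1$ for all $i$, and set $n=1$.

**Step 1.** For each $i$ in parallel, define $Bv=\lambda_nA_iv+v-s_n^i$, $w_0=x_n$ and $\gamma_0=1$. For $j=1,2,\dots$ compute
$$q_j=P_{K_i}(w_{j-1}-\gamma_jBw_{j-1}),\qquad w_j=P_{T_j}(w_{j-1}-\gamma_jBq_j),$$
where $T_j=\{v:\langle w_{j-1}-\gamma_jBw_{j-1}-q_j,v-q_j\rangle\le0\}$ and $\gamma_j$ is the first of $\gamma_{j-1},\gamma_{j-1}/2,\gamma_{j-1}/4,\dots$ for which
$$\gamma_j^2\|Bw_{j-1}-Bq_j\|^2\le\|w_{j-1}-q_j\|^2+\gamma_j\varepsilon_n.\tag{5}$$
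Stop when $\gamma_1+\dots+\gamma_m=1$, and put
$$y_n^i=\sum_{j=1}^m\gamma_jq_j\in K_i,\qquad z_n^i=w_m.$$

**Step 2.** With $d_n^i=s_n^i-x_n$, define
$$h_n^i(v)=\|d_n^i\|^2+2\|v-x_n\|^2+\varepsilon_n-\|d_n^i+v-y_n^i\|^2-\|v-z_n^i\|^2-\|y_n^i-x_n\|^2,$$
$$C_n=\{v:h_n^i(v)\ge0,\ i=1,\dots,N\},\qquad Q_n=\{v:\langle v-x_n,x_n-x_1\rangle\ge0\}.$$

**Step 3.** Synchronize and compute $x_{n+1}=P_{C_n\cap Q_n}x_1$.

**Step 4.** For each $i$, compute
$$s_{n+1}^i=x_{n+1}+\theta_n(x_{n+1}-x_n)+\theta_n(s_n^i-y_n^i).$$

**Step 5.** With $\Lambda_n=\lambda_1+\dots+\lambda_n$, update the averages
$$\bar x_n=\frac1{\Lambda_n}\sum_{k=1}^n\lambda_kx_{k+1},\qquad\bar y_n^i=\frac1{\Lambda_n}\sum_{k=1}^n\lambda_ky_k^i.$$
Increase $n$ by one and return to Step 1.

The quadratic terms in $h_n^i$ cancel, so $h_n^i$ is affine. As in [5], Step 3 is thus a projection onto at most $N+1$ half-spaces, whereas (3) uses two. Note also that $\theta_n\to1$.

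**Lemma 2.2.** *For any $x_n,s_n^i\in H$, Step 1 ends after finitely many operations. If $A_i$ is $L$-Lipschitz, it uses at most $6(1+L\lambda_n)$ evaluations of $A_i$ and at most as many projections onto $K_i$.*

*Proof.* The $\gamma_j$ are nonincreasing powers of $1/2$. Hence $\gamma_1+\dots+\gamma_{j-1}$ is an integer multiple of $\gamma_j$, and the partial sums cannot jump over $1$.

Consider an accepted step and write $w,w^+,q,\gamma$ for $w_{j-1},w_j,q_j,\gamma_j$. Let $v\in K_i$. Since $K_i\subset T_j$, the projection inequality gives
$$\begin{aligned}\|w^+-v\|^2&\le\|w-\gamma Bq-v\|^2-\|w-\gamma Bq-w^+\|^2\\&=\|w-v\|^2-2\gamma\langle Bq,q-v\rangle-\|w-q\|^2-\|w^+-q\|^2\\&\quad+2\langle w-\gamma Bq-q,w^+-q\rangle.\end{aligned}$$
As $w^+\in T_j$, the last term is at most
$$2\gamma\langle Bw-Bq,w^+-q\rangle\le\gamma^2\|Bw-Bq\|^2+\|w^+-q\|^2.$$
With (5) we obtain
$$\|w_j-v\|^2+2\gamma_j\langle Bq_j,q_j-v\rangle\le\|w_{j-1}-v\|^2+\gamma_j\varepsilon_n\qquad\forall v\in K_i.\tag{6}$$

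Take $v=x^\dagger$. Monotonicity gives $\langle A_iq_j,q_j-x^\dagger\rangle\ge0$, so
$$\langle Bq_j,q_j-x^\dagger\rangle\ge\langle q_j-s_n^i,q_j-x^\dagger\rangle\ge-\tfrac14\|s_n^i-x^\dagger\|^2.$$
Summing (6) yields
$$\|w_j-x^\dagger\|^2\le\|x_n-x^\dagger\|^2+\tfrac12\|s_n^i-x^\dagger\|^2+\varepsilon_n.$$
Since $B$ is bounded on bounded sets and all trial steps are at most $1$, the trial points $q$ also lie in a bounded set independent of $j$. So there is $\Gamma>0$ with $\|Bw_{j-1}-Bq\|\le\Gamma$ in every trial. If $\varepsilon_n>0$, every trial step $\gamma\le\varepsilon_n/\Gamma^2$ satisfies (5). Thus only finitely many halvings occur, and the loop ends.

If $A_i$ is $L$-Lipschitz, every $\gamma\le1/(1+L\lambda_n)$ satisfies (5), even when $\varepsilon_n=0$. Hence $\gamma_j>1/(2+2L\lambda_n)$ for all $j$. The number of accepted steps and the number of halvings are then both less than $2+2L\lambda_n$. An accepted step costs two evaluations and one projection onto $K_i$, and a halving costs one of each. □

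**Lemma 2.3.** *For every $v\in K_i$,*
$$2\lambda_n\langle A_iv,y_n^i-v\rangle\le h_n^i(v).\tag{7}$$

*Proof.* We omit the index $i$. The function
$$\varphi(q)=2\lambda_n\langle Av,q-v\rangle+2\langle q-s_n,q-v\rangle$$
is convex, and $\varphi(q)\le2\langle Bq,q-v\rangle$ by monotonicity. Jensen's inequality and the sum of (6) give
$$\varphi(y_n)\le\sum_j\gamma_j\varphi(q_j)\le\|x_n-v\|^2-\|z_n-v\|^2+\varepsilon_n.$$
Since $s_n=x_n+d_n$,
$$2\langle y_n-s_n,y_n-v\rangle=\|d_n+v-y_n\|^2-\|d_n\|^2+\|y_n-x_n\|^2-\|v-x_n\|^2.$$
Substituting this into $\varphi(y_n)$ gives (7). □

We now put
$$R^2=2D^2+\sum_{k\ge1}\varepsilon_k,\qquad g_n=\|x^\dagger-x_1\|^2-\|x_n-x_1\|^2,$$
$$c_n=2\|x_{n+1}-x_n\|^2+\varepsilon_n,\qquad\sigma_n^2=\sum_{k=1}^n(\lambda_k/\lambda_n)^2c_k.$$

**Lemma 2.4.** *(i) For all $n$, $F\subset C_n\cap Q_n$, the point $x_{n+1}$ is well defined, and*
$$\|x_n-x^\dagger\|^2\le g_n,\qquad\|x_{n+1}-x_n\|^2\le g_n-g_{n+1}.\tag{8}$$
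*Moreover, $\sigma_n\le R$ and $\sigma_n\to0$.*

*(ii) For all $i$ and $n$, each of $\|d_{n+1}^i\|$, $\|y_n^i-x_n\|$ and $\|z_n^i-x_{n+1}\|$ is at most $\sigma_n$, and*
$$\Big\|\sum_{k=1}^n\lambda_k(x_{k+1}-y_k^i)\Big\|\le\lambda_n\sigma_n.\tag{9}$$

*Proof.* (i) For $v\in F$ the left side of (7) is nonnegative, so $F\subset C_n$. We have $Q_1=H$. If $F\subset Q_n$, then $x_{n+1}$ is the projection of $x_1$ onto a closed convex set containing $F$, and hence $F\subset Q_{n+1}$.

Every $v\in Q_n$ satisfies $\|v-x_n\|^2\le\|v-x_1\|^2-\|x_n-x_1\|^2$. The choices $v=x^\dagger$ and $v=x_{n+1}$ give (8). Therefore $\sum c_k\le R^2$ and $\sigma_n\le R$. Since $\lambda_k/\lambda_n\to0$ for fixed $k$, dominated convergence gives $\sigma_n\to0$.

(ii) Fix $i$ and put $p_n=\lambda_{n+1}d_{n+1}^i$. Then $p_0=0$, and Step 4 reads
$$p_n=\lambda_n(d_n^i+x_{n+1}-y_n^i)=p_{n-1}+\lambda_n(x_{n+1}-y_n^i).$$
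So $p_n$ is the sum in (9). Because $x_{n+1}\in C_n$, we have $\lambda_n^2h_n^i(x_{n+1})\ge0$, that is,
$$\|p_n\|^2+\lambda_n^2\big(\|x_{n+1}-z_n^i\|^2+\|y_n^i-x_n\|^2\big)\le\|p_{n-1}\|^2+\lambda_n^2c_n.$$
By induction the right side is at most $\sum_{k\le n}\lambda_k^2c_k=\lambda_n^2\sigma_n^2$. All four bounds follow, using $\lambda_{n+1}\ge\lambda_n$ for the first. □

**Theorem 2.5.** *Let $K_1,\dots,K_N$ be nonempty closed convex subsets of $H$. Let $A_1,\dots,A_N:H\to H$ be monotone, continuous and bounded on bounded sets, and suppose $F\neq\emptyset$. Then Algorithm 2.1 has the following properties.*

*(i) For all $i$, all $n\ge1$ and all $\rho\ge D$, we have $\bar y_n^i\in K_i$ and*
$$\|\bar x_n-\bar y_n^i\|\le\frac{(a+1)\sigma_n}{n}\le\frac{(a+1)R}{n},\tag{10}$$
$$G_i(\bar y_n^i;\rho)\le\frac{(a+1)\big(R^2/2+(\rho+D)^2\big)}{\lambda n^a}.\tag{11}$$

*(ii) The sequences $\{x_n\}$, $\{s_n^i\}$, $\{y_n^i\}$, $\{z_n^i\}$, $\{\bar x_n\}$ and $\{\bar y_n^i\}$ converge strongly to $P_Fx_1$.*

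*(iii) If $A_i$ is $L$-Lipschitz, the first $n$ iterations use at most $6n(1+L\lambda n^a)$ evaluations of $A_i$.*

*Proof.* (i) Convexity gives $\bar y_n^i\in K_i$. Comparison with an integral gives $\Lambda_n\ge n\lambda_n/(a+1)$, so (10) follows from (9).

Let $v\in K_i$ with $\|v-x_1\|\le\rho$. By Lemma 2.4, $\|x_k-x_1\|\le D$ and
$$\|d_k^i\|^2+\varepsilon_k\le\sum_{j<k}c_j+\varepsilon_k\le R^2.$$
Hence $h_k^i(v)\le R^2+2(\rho+D)^2$. Summing (7) over $k\le n$, we get
$$2\Lambda_n\langle A_iv,\bar y_n^i-v\rangle\le n\big(R^2+2(\rho+D)^2\big),$$
which proves (11).

(ii) By (8), $\|x_n-x_1\|$ is nondecreasing, with a limit $\ell\le\|x^\dagger-x_1\|$. Thus $\|\bar x_n-x_1\|\le\ell$, and a subsequence of $\{\bar x_n\}$ converges weakly to some $p$ with $\|p-x_1\|\le\ell$.

By (10), $\bar y_n^i$ converges weakly to $p$ along the same subsequence, so $p\in K_i$. As $\rho$ is arbitrary in (11), we have $\langle A_iv,p-v\rangle\le0$ for all $v\in K_i$. By (1), $p\in F$. It follows that $\|x^\dagger-x_1\|\le\|p-x_1\|\le\ell$. So $g_n\to0$, and $x_n\to x^\dagger$ by (8).

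Lemma 2.4 now gives the convergence of $s_n^i$, $y_n^i$ and $z_n^i$. The averages have the same limit because $\Lambda_n\to\infty$.

(iii) This follows from Lemma 2.2. □

For $a=1$, both (10) and (11) are $O(1/n)$, and the count in (iii) is $O(n^2)$. In the next three corollaries we assume in addition that **all $A_i$ are $L$-Lipschitz and $\varepsilon_n=0$**, so that $R=\sqrt2D$. The algorithm never uses $L$.

**Corollary 2.6.** *Assume (4). Take $a=1$, $n=\lceil2\sqrt2D/\delta\rceil$ and $\lambda=20D^2/(n\eta)$. Then $\bar x_n$ is a $(\delta,\eta)$-solution. It is obtained with at most $3D/\delta$ synchronizations and at most $378LD^3/(\delta\eta)$ evaluations per processor.*

*Proof.* The bounds (10) and (11), with $\rho=2D$, become $2\sqrt2D/n\le\delta$ and $20D^2/(\lambda n)=\eta$. By (4), $n\le3D/\delta$ and $LD^2/\eta\ge1$. Hence $6n(1+20LD^2/\eta)\le378LD^3/(\delta\eta)$. □

With more local work, the natural residual also decreases like $1/n$.

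**Corollary 2.7.** *If $a=2$, then for all $i$ and $n$,*
$$\Big\|\bar x_n-P_{K_i}\Big(\bar x_n-\frac1{2L}A_i\bar x_n\Big)\Big\|\le11\Big(1+\frac1{\sqrt{\lambda L}}\Big)\frac Dn.$$

*Proof.* The map $U=P_{K_i}(I-A_i/(2L))$ is $\frac32$-Lipschitz and fixes $x^\dagger$. Put $y=\bar y_n^i$ and $v=Uy$. Lemma 2.4 gives $\|y-x^\dagger\|\le(1+\sqrt2)D$, so $\|v-x_1\|\le5D$.

Since $y\in K_i$, the projection inequality gives $\langle A_iy,y-v\rangle\ge2L\|y-v\|^2$. By Lipschitz continuity and (11),
$$L\|y-v\|^2\le\langle A_iv,y-v\rangle\le G_i(y;5D)\le\frac{111D^2}{\lambda n^2}.$$
Finally, $I-U$ is $\frac52$-Lipschitz and $\|\bar x_n-y\|\le3\sqrt2D/n$. Both $\sqrt{111}$ and $15\sqrt2/2$ are less than $11$. □

Under a multiplier condition and an error bound, the last iterate has the same rate in norm.

**Corollary 2.8.** *Put $F_i=VI(A_i,K_i)$. Suppose that*

*(a) $x_1-x^\dagger=\nu_1+\dots+\nu_N$, where $\langle\nu_i,v-x^\dagger\rangle\le0$ for all $v\in F_i$;*

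*(b) there are $c>0$ and $\kappa\in(0,1]$ with $\operatorname{dist}(y,F_i)\le c\,G_i(y;2D)^\kappa$ for all $i$ and all $y\in K_i$ near $x^\dagger$.*

*If $a\ge2/\kappa$, then $\|x_n-x^\dagger\|=O(1/n)$.*

*Proof.* Since $\|\bar x_n-x_1\|\le\|x_{n+1}-x_1\|$, condition (a) gives
$$g_{n+1}\le\|x^\dagger-x_1\|^2-\|\bar x_n-x_1\|^2\le2\langle x_1-x^\dagger,\bar x_n-x^\dagger\rangle\le2\sum_i\|\nu_i\|\operatorname{dist}(\bar x_n,F_i).$$
By (b) and Theorem 2.5, there is $c'$ with $g_{n+1}\le c'(\sigma_n/n+1/n^2)$ for all large $n$.

Put $M_n=\max_{k\le n}k^2g_k$. By (8), summation by parts and $a\ge2$,
$$\sigma_n^2\le\frac2{n^{2a}}\sum_{k=1}^nk^{2a}(g_k-g_{k+1})\le\frac{4a}{n^{2a}}\sum_{k=1}^nk^{2a-1}g_k\le\frac{4aM_n}{n^2}.$$
Thus $M_{n+1}\le\max\{M_n,\,c''(1+\sqrt{M_n})\}$ for some $c''$ and all large $n$. So $\{M_n\}$ is bounded, and (8) finishes the proof. □

## 3. Optimality of the Method

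We use a linear span model similar to that of [1]. Let $x_1=0$. Processor $i$ holds a linear subspace $V_i$, initially $\{0\}$. It may enlarge $V_i$ by $A_iv$, which counts as one evaluation, or by $P_{K_i}v$, for any $v\in V_i$. A synchronization replaces every $V_i$ by $V_1+\dots+V_N$. The output is any point of $V_1+\dots+V_N$. All choices may be adaptive or random. We call such a procedure a *span method*.

A projection onto finitely many half-spaces moves a point by a combination of their normals. Hence Algorithm 2.1, and also (3) with $x_0=x_1=0$, are span methods with one synchronization per iteration.

**Theorem 3.1.** *Let $N\ge2$, let $L,D>0$, and assume (4). In each of the following cases there is a problem (2) on a Hilbert space $H$, with $K_i=H$, monotone $L$-Lipschitz operators and a common solution of norm at most $D$, on which no span method outputs a $(\delta,\eta)$-solution within the stated budget:*

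*(i) at most $D/(6\delta)$ synchronizations, with any number of evaluations;*

*(ii) at most $k$ evaluations of $A_1$ and $A_2$ in total, with any number of synchronizations, where $k$ is a positive integer with $k\le LD^3/(768\,\delta\eta)$.*

*Proof.* Take $A_i=0$ for $i\ge3$. By the scaling $A\mapsto LD\,A(\cdot/D)$ we may assume $L=D=1$. We write $e_j$ for the coordinate vectors and $E_j=\operatorname{span}\{e_1,\dots,e_j\}$, with $E_0=\{0\}$.

(i) We divide the links of a chain between two processors, as in [1]. Let $n=\lfloor1/(6\delta)\rfloor$ and $m=n+2$. By (4), $m\le5/(12\delta)$. In $\mathbb R^m$ put
$$f_1=e_1,\qquad f_j=(e_j-e_{j-1})/\sqrt2\quad(2\le j\le m),\qquad\xi^*=m^{-1/2}(1,\dots,1).$$
The $f_j$ with odd $j$ are orthonormal, and so are those with even $j$. Let $\Pi_1$ and $\Pi_2$ be the orthogonal projections onto their respective spans. On $H=\mathbb R^m\times\mathbb R^m$ define
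$$A_i(\xi,\zeta)=\big(\Pi_i\zeta,\,-\Pi_i(\xi-\xi^*)\big),\qquad i=1,2.$$
These maps are affine with skew linear part, hence monotone. They are $1$-Lipschitz and vanish at the unit vector $x^*=(\xi^*,0)$.

Skewness gives $\langle A_iv,y-v\rangle=-\langle v-x^*,A_iy\rangle$, so $G_i(y;2)\ge\|A_iy\|$. Every $(\delta,\eta)$-solution $x$ therefore satisfies
$$\|A_ix\|\le\delta+\eta\le7\delta/6,\qquad i=1,2.\tag{12}$$

We have $\Pi_1\xi^*\in E_1$ and $\Pi_2\xi^*=0$. So $E_j\times E_j$ is invariant under $A_1$ for odd $j$ and under $A_2$ for even $j$. If all $V_i$ lie in $E_j\times E_j$, they consequently remain in $E_{j+1}\times E_{j+1}$ up to and including the next synchronization. With at most $n$ synchronizations, the output $x=(\xi,\zeta)$ lies in $E_{n+1}\times E_{n+1}$, and so $\xi_m=0$. Put $\xi_0=m^{-1/2}$. By the Cauchy–Schwarz inequality,
$$\|A_1x\|^2+\|A_2x\|^2\ge\frac12\sum_{j=1}^m(\xi_j-\xi_{j-1})^2\ge\frac1{2m^2}.$$
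Thus $\max_i\|A_ix\|\ge1/(2m)\ge6\delta/5$, which rules out (12).

(ii) Put $\mu=1/(2k)$, $\tau=4\delta$ and $\beta=6\eta/\delta$. The hypotheses give
$$\beta\le1,\qquad\tau\le\tfrac12,\qquad4\beta\tau^2=384\,\delta\eta\le\mu\le\tfrac12.\tag{13}$$
Let $S$ be the right shift on $\ell^2$. Let $u^*$ be the positive multiple of $(1,1-\mu,(1-\mu)^2,\dots)$ with norm $1/2$. Define
$$Mu=(I-(1-\mu)S)(u-u^*),\qquad\psi(u)=\tau\max\{0,\,1-4\|u-u^*\|\}.$$
The map $M$ is $2$-Lipschitz and satisfies $\langle Mu-Mu',u-u'\rangle\ge\mu\|u-u'\|^2$. It maps $E_j$ into $E_{j+1}$, because $(I-(1-\mu)S)u^*\in E_1$. The function $\psi$ is $4\tau$-Lipschitz. It vanishes on $E_k$, because
$$\operatorname{dist}(u^*,E_k)=\tfrac12(1-\mu)^k\ge\tfrac14.$$

On $H=\ell^2\times\mathbb R\times\mathbb R$ let $A_1=A_+$ and $A_2=A_-$, where
$$A_\pm(u,\xi,\zeta)=\frac15\Big(Mu,\ \pm\beta\big(\pm\xi+2\zeta+\tau+\psi(u)\big),\ \beta\big(\zeta+\psi(u)\big)\Big).$$
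Both operators vanish at $(u^*,0,-\tau)$, which has norm less than $1$.

Let $\Delta$ denote the difference of a quantity at two points, and put $t=\pm\Delta\xi+\Delta\zeta$. By (13),
$$5\langle\Delta A_\pm,\Delta x\rangle\ge\mu\|\Delta u\|^2+\beta(t^2+t\,\Delta\psi)\ge\mu\|\Delta u\|^2-\frac\beta4(\Delta\psi)^2\ge0.$$
So $A_\pm$ is monotone. The affine part of $5A_\pm$ is $3$-Lipschitz, and the part containing $\psi$ has Lipschitz constant at most $4\sqrt2\beta\tau\le2$. So $A_\pm$ is $1$-Lipschitz.

For $j\le k$, both operators map $E_j\times\mathbb R\times\{0\}$ into $E_{j+1}\times\mathbb R\times\{0\}$. After at most $k$ evaluations the output therefore has the form $x=(\hat u,\hat\xi,0)$. Choose the sign with $\pm\hat\xi\ge0$, and put
$$v=\big(u^*,\mp\tfrac12,\tfrac12-\tau\big).$$
Then $\|v\|\le2$ and $A_\pm v=\frac\beta{10}(0,\pm1,1)$. For every $y=(u,\xi,\zeta)$ with $\|y-x\|\le\delta$,
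$$\langle A_\pm v,y-v\rangle=\frac\beta{10}(\pm\xi+\zeta+\tau)\ge\frac\beta{10}(\tau-2\delta)=\frac{6\eta}5>\eta.$$
Hence $x$ is not a $(\delta,\eta)$-solution. □

**Remark 3.2.** Theorem 3.1 matches both counts in Corollary 2.6 up to absolute constants. For $\eta=LD\delta/6$ and small $\delta$, part (ii) shows that more than $D^2/(128\delta^2)$ evaluations are needed. For fixed $L$ and fixed line search parameters, each processor in (3) makes a bounded number of evaluations per iteration. So (3) needs order $D^2/\delta^2$ synchronizations in the worst case, whatever its inertial parameters and however its iterates are averaged. Algorithm 2.1 needs at most $3D/\delta$.

## 4. Application to Signal Recovery

Suppose that $N$ devices observe one signal $x\in H$, and that device $i$ records $b_i=\Phi_ix$, where $\Phi_i:H\to H$ is monotone and $L$-Lipschitz. This includes the firmly nonexpansive observations studied by Combettes and Woodstock [7], such as clipping and soft thresholding. With $\Phi_i=B_i^*B_i$, it also includes the normal equations of the least squares problems in [14], provided that they have a common solution.

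Apply Algorithm 2.1 with $A_i=\Phi_i-b_i$, $K_i=H$, $a=2$ and $\varepsilon_n=0$. By Theorem 2.5, $x_n$ and $\bar x_n$ converge in norm to the signal nearest to $x_1$ among those consistent with all the data. By Corollary 2.7, after $n$ exchanges between the devices,
$$\max_{1\le i\le N}\|\Phi_i\bar x_n-b_i\|\le22\Big(L+\sqrt{L/\lambda}\Big)\frac Dn.$$
The number of devices does not appear in this bound, and the $\Phi_i$ need not be linear or be gradients. Each device makes $O(n^3)$ evaluations.

## 5. Conclusions

For solvable common variational inequalities whose operators are monotone, continuous and bounded on bounded sets, Algorithm 2.1 converges strongly to the nearest solution. With $a=1$, its weighted averages have disagreement and gap $O(1/n)$ after $n$ synchronizations, uniformly in $N$. For Lipschitz operators and accuracies in the range (4), the numbers of synchronizations and of evaluations in Corollary 2.6 are both of optimal order among span methods. We do not claim that the larger evaluation counts behind Corollaries 2.7 and 2.8 are optimal.
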